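# The Exact Uniform Rate of the Dual Gradient Projection Algorithm over an Intersection of Ellipsoids

Claude

*Autonomous unpublished manuscript*

The dual gradient projection algorithm of Beck and Teboulle converges linearly on every strictly feasible, strictly convex quadratically constrained program. We determine its worst-case rate when the constraints are fixed while the linear term of the objective and the starting point range over a bounded set. This rate is linear if and only if the polytope of Lagrange multipliers depends continuously on the linear term. Otherwise the primal error after $k$ steps has exact order $k^{-\theta}$, where $\theta\in[1/2,1)$ is a rational number determined by the ellipsoids alone. Every such rational number occurs.

*Key words:* quadratically constrained problems; gradient projection algorithm; uniform error bounds; Hölder stability
*MSC subject classification:* Primary: 90C25, 90C31; secondary: 49N15, 65K05

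## 1. Introduction.

Dual gradient methods are often used to solve many problems that share one feasible set. This happens when the projection onto an intersection of simple sets is a subroutine, and in predictive control, where the data change at every sampling instant. The relevant guarantee is then an iteration count that is valid for all linear terms $b$ in a bounded set.

Two kinds of estimates are available. The general theory bounds the primal error by $O(k^{-1/2})$, uniformly in $b$; see Beck and Teboulle [2] and Necoara and Patrascu [11]. Error bounds give a linear rate, one problem at a time. For an intersection of ellipsoids, Beck and Teboulle [1] constructed an explicit dual gradient projection (DGP) algorithm and proved such a bound, called GREB, under Slater's condition alone. Related results for a fixed nonpolyhedral problem are due to Hager and Gowda [8], Tseng [15], Zhou and So [18], Necoara and Fercoq [10], and Wang and Pong [17].

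Less is known about the dependence on $b$. For half-spaces, the convergence ratio of Dykstra's method is controlled by angles that do not involve $b$ (Deutsch and Hundal [6]). Park [12] characterizes when successive methods contract the energy uniformly over all right-hand sides and starting points, with no boundedness restriction. Kang and Yang [9] study slow regions of first-order methods on perturbed conic programs. To our knowledge, the following question has not been addressed: *for a given family of ellipsoids, what is the true rate of DGP, uniformly over bounded $b$?*

This paper answers the question for every strictly feasible family. We first attach to the ellipsoids a rational number $\theta\in[1/2,1]$. It is the Hölder exponent, uniform in $b$, of the solution under perturbations of the right-hand sides of the constraints. In sensitivity analysis the exponent $1/2$ is classical (Daniel [5]). The exponent $1$ can fail (Robinson [14]), and it holds under a constant rank condition (Ralph and Dempe [13]). The exponent and the main theorem are presented in §2.

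The main theorem, proved in §3, says that $\theta$ is also the exact rate of the algorithm. If $\theta<1$, the worst primal error is of order $k^{-\theta}$. If $\theta=1$, GREB holds with a constant independent of $b$ and the uniform rate is linear. In particular, a uniform $O(1/k)$ bound on the primal error already forces a linear one. The main difficulty is the lower bound, because an inaccurate point with a small gradient may be corrected quickly by constraints that become active along the way.

In §4 we show that every rational number in $[1/2,1)$ occurs, and we settle the case of balls by an elementary criterion. It turns out that the redundant constraint prescribed in [1] can by itself lower the uniform rate from linear to $k^{-1/2}$, and that enlarging it slightly removes this effect. An appendix contains the standard facts that we use.

## 2. A family of problems and its exponent.

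Fix positive definite $n\times n$ matrices $Q_0,\dots,Q_m$, and let
$$q_i(x)=x^TQ_ix+2b_i^Tx-c_i,\qquad E_i=\{x: q_i(x)\le0\},\qquad F=\bigcap_{i=1}^mE_i .$$
We assume throughout that some $\hat x$ satisfies $q_i(\hat x)<0$ for all $i$. For $b\in\mathbb R^n$ consider
$$(\mathrm{QCQP}_b)\qquad \text{minimize}\{x^TQ_0x+2b^Tx:\ x\in F\}.$$
Its solution $x^*(b)$ is Lipschitz in $b$. Its set $\Lambda(b)\subseteq\mathbb R^m_+$ of Lagrange multipliers is a nonempty polytope, which by Slater's condition stays bounded when $b$ does.

Put $a_i(x)=Q_ix+b_i$, and let $A(x)$ be the matrix with columns $a_i(x)$. Put $q=(q_1,\dots,q_m)$, $Q(\lambda)=\sum_{i=1}^m\lambda_iQ_i$ and $H(\lambda)=Q_0+Q(\lambda)$. Then
$$q_i(x+u)=q_i(x)+2a_i(x)^Tu+u^TQ_iu,\qquad A(x+u)\lambda=A(x)\lambda+Q(\lambda)u. \tag{1}$$
For an index set $J$, we write $\mathbb R^J$ for the vectors of $\mathbb R^m$ supported in $J$, and $\mathbf 1_J$ for its indicator vector. The letters $c,C$ denote positive constants that depend only on the fixed data and on the bounded set or sequence under consideration. We write $g\asymp h$ if $cg\le h\le Cg$.

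### 2.1. The DGP algorithm.

The construction of [1] requires
$$Q_0=\sum_{i=1}^m\beta_iQ_i,\qquad\beta_i>0, \tag{2}$$
which is arranged there by appending a redundant ellipsoid. We count that ellipsoid among $E_1,\dots,E_m$ and assume (2). For $y=(y_1,\dots,y_m)\in\mathbb R^{mn}$ write $\Sigma y=\sum_iy_i$. The dual problem is
$$\text{minimize}\{f(y):\Sigma y=b\},\qquad f(y)=-\sum_{i=1}^m\min_{x\in E_i}\{\beta_ix^TQ_ix+2y_i^Tx\}.$$
Denote its optimal set by $Y(b)$ and its optimal value by $f^*(b)$.

The $i$th inner problem has a unique solution $x_i(y)$ and a unique multiplier $\lambda_i(y)$, characterized by
$$y_i=-\beta_iQ_ix_i-\lambda_ia_i(x_i),\qquad x_i\in E_i,\qquad\lambda_i\ge0,\qquad\lambda_iq_i(x_i)=0. \tag{3}$$
With $\gamma_i=c_i+b_i^TQ_i^{-1}b_i>0$, they are
$$\lambda_i(y)=\max\{0,\ \gamma_i^{-1/2}\|y_i-\beta_ib_i\|_{Q_i^{-1}}-\beta_i\},\qquad x_i(y)=-\frac{Q_i^{-1}(y_i+\lambda_i(y)b_i)}{\beta_i+\lambda_i(y)}.$$
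Both are Lipschitz functions of $y_i$, and $\nabla_{y_i}f=-2x_i(y)$.

Fix weights $\alpha_i>0$, and equip $\mathbb R^{mn}$ with the norm $\|y\|^2=\sum_i\|y_i\|^2/\alpha_i^2$. In this norm $\nabla f$ is Lipschitz with constant $L=2\max_i\alpha_i^2/(\beta_i\lambda_{\min}(Q_i))$. Its projection onto $W=\{y:\Sigma y=0\}$ is
$$G(y)=\big(-2\alpha_i^2(x_i(y)-\bar x(y))\big)_{i=1}^m,\qquad \bar x(y)=\frac{\sum_i\alpha_i^2x_i(y)}{\sum_i\alpha_i^2}.$$

**DGP Algorithm.** Fix $t\in(0,2/L)$. Starting from $y^0$ with $\Sigma y^0=b$, iterate
$$y^{k+1}=y^k-tG(y^k). \tag{4}$$

For $\alpha_i=\beta_i\sqrt{\gamma_i}$ this is the method of [1], whose variables are $\eta_i=(y_i-\beta_ib_i)/\alpha_i$. When $Q_0=\dots=Q_m=I$, the choice $\alpha_i^2=\beta_i$, $t=1/2$ gives the parallel Dykstra algorithm (Gaffke and Mathar [7]).

The vector $b=\Sigma y^k$ is conserved by (4) and does not appear in it otherwise. Thus $y^0$ specifies both the problem and the starting point. We measure progress by
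$$e(y)=\max_i\|x_i(y)-x^*(\Sigma y)\|,\qquad\Delta(y)=f(y)-f^*(\Sigma y),\qquad\rho(y)=\|G(y)\|.$$

### 2.2. Approximate KKT pairs.

**Definition 2.1.** A point $(x,\lambda)\in\mathbb R^n\times\mathbb R^m_+$ is a *$\delta$-pair* if $q_i(x)\le\delta$ for all $i$, and $q_i(x)\ge-\delta$ whenever $\lambda_i>0$.

For any $(x,\lambda)$ put
$$b[x,\lambda]=-Q_0x-A(x)\lambda,\qquad y[x,\lambda]=\big(-\beta_iQ_ix-\lambda_ia_i(x)\big)_{i=1}^m .$$
Then $\Sigma y[x,\lambda]=b[x,\lambda]$. The $0$-pairs with $b[x,\lambda]=b$ are exactly the points $(x^*(b),\lambda)$ with $\lambda\in\Lambda(b)$. By (1),
$$b[x,\lambda]-b[x',\lambda']=H(\lambda')(x'-x)+A(x)(\lambda'-\lambda). \tag{5}$$
The next lemma translates between pairs and dual points.

**Lemma 2.1.** *The following hold on bounded sets.*

(i) *If $(x,\lambda)$ is a $\delta$-pair and $y=y[x,\lambda]$, then $\|\lambda(y)-\lambda\|\le C\delta$ and $\rho(y)\le C\delta$.*

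(ii) *For every $y$ there is an $x$ such that $(x,\lambda(y))$ is a $C\rho(y)$-pair, $b[x,\lambda(y)]=\Sigma y$, and $\|x-x_i(y)\|\le C\rho(y)$ for all $i$.*

*In particular, $Y(b)=\{y[x^*(b),\lambda]:\lambda\in\Lambda(b)\}$ and $\Lambda(b)=\lambda(Y(b))$.*

**Proof.** (i) Fix $i$. If $\lambda_i=0$ and $x\in E_i$, let $x'=x$. Otherwise $|q_i(x)|\le\delta$, and moving $x$ along a ray from the center of $E_i$ gives a boundary point $x'$ with $\|x'-x\|\le C\delta$. In both cases $(x',\lambda_i)$ satisfies (3) for a vector within $C\delta$ of $y_i$. Hence $\|x_i(y)-x\|+|\lambda_i(y)-\lambda_i|\le C\delta$.

(ii) Let $\lambda=\lambda(y)$ and $\bar x=\bar x(y)$. All the $x_i(y)$ lie within $C\rho(y)$ of $\bar x$, so summing (3) gives $\|b[\bar x,\lambda]-\Sigma y\|\le C\rho(y)$. Take $x=\bar x+H(\lambda)^{-1}(b[\bar x,\lambda]-\Sigma y)$, and use (3) and (5).

The last statement follows because $y\in Y(\Sigma y)$ if and only if $\rho(y)=0$. □

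### 2.3. The exponent $\theta$.

The normals of active constraints do not move a point of $F$ after projection. The following function measures how far the normals of *nearly* active constraints can move it:
$$\omega(\delta)=\sup\{\|x-P_F(x+A(x)\lambda)\|:\ x\in F,\ \lambda\in[0,1]^m,\ (x,\lambda)\text{ is a }\delta\text{-pair}\}.$$
It depends only on $q_1,\dots,q_m$.

**Lemma 2.2.** *There is a rational $\theta\in[1/2,1]$ such that $\omega(\delta)\asymp\delta^\theta$ as $\delta\downarrow0$.*

**Proof.** Let $x+d=P_F(x+A(x)\lambda)$. The projection inequality and (1) give
$$\|d\|^2\le\lambda^TA(x)^Td\le\tfrac12\lambda^T(q(x+d)-q(x))\le m\delta/2 .$$
For a lower bound, take $z\in F$ with $q_i(z)=0$ for some $i$. Let $x=z+c\delta(\hat x-z)$ and $\lambda=\mathbf 1_{\{i\}}$. For small $c$ and $\delta$ this is a $\delta$-pair, $F$ contains a ball of radius $c'\delta$ around $x$, and $x+a_i(x)\notin F$. Thus $\omega(\delta)\ge c'\delta$. Since $\omega$ is semialgebraic, Theorem A.1 completes the proof. □

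**Lemma 2.3.** *Let $Q_0$ be any positive definite matrix.*

(i) *On bounded sets, every $\delta$-pair satisfies $\|x-x^*(b[x,\lambda])\|\le C\delta^\theta$.*

(ii) *For every small $\delta>0$ there is a $\delta$-pair in $F\times[0,1]^m$ with $\|x-x^*(b[x,\lambda])\|\ge c\delta^\theta$.*

**Proof.** Let $x\in F$, and let $M\ge1$ bound the entries of $\lambda$. In the notation of Lemma A.2,
$$x^*(b[x,\lambda])-x=d_{Q_0/M}(A(x)\lambda/M).$$
By that lemma, the norm of this vector is comparable to that of $d_I(A(x)\lambda/M)=P_F(x+A(x)\lambda/M)-x$. This proves (i) for $x\in F$, and with $M=1$ it proves (ii).

For general $x$ we may assume $\delta\le1$. Moving $x$ toward $\hat x$ by $O(\delta)$ produces an $O(\delta)$-pair with first component in $F$, and changes $b[x,\lambda]$ by $O(\delta)$. □

A $\delta$-pair is a KKT pair of a problem in which each $c_i$ has been changed by at most $\delta$. So $\theta$ is the stability exponent described in the introduction.

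Fix any $R\ge1+\max\{\|y[x,\lambda]\|:x\in F,\ \lambda\in[0,2]^m\}$, and define the worst-case errors
$$e_k=\sup_{\|y^0\|\le R}e(y^k),\qquad\Delta_k=\sup_{\|y^0\|\le R}\Delta(y^k).$$

**Theorem 2.1 (The Uniform Rate of DGP).**

(a) *If $\theta<1$, then $e_k\asymp k^{-\theta}$ and $\Delta_k\asymp1/k$ as $k\to\infty$.*

(b) *The following are equivalent:*

(i) *$\theta=1$.*

(ii) *$\Lambda$ is lower semicontinuous: $d(\lambda,\Lambda(b_\nu))\to0$ whenever $b_\nu\to b$ and $\lambda\in\Lambda(b)$.*

(iii) *$\Lambda$ is Lipschitz on bounded sets in the Hausdorff distance.*

(iv) *(Uniform GREB.) On every bounded subset of $\mathbb R^{mn}$, $d(y,Y(\Sigma y))\le C\rho(y)$.*

(v) *$e_k\le C\tau^k$ for some $\tau\in(0,1)$.*

Upper semicontinuity of $\Lambda$ is automatic, so (ii) is the same as continuity. Note that the order of convergence does not depend on $Q_0$, on the weights, or on the stepsize.

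## 3. The uniform rate of convergence of DGP.

### 3.1. Preliminaries.

Lemmas 2.1(ii) and 2.3(i) show that, on bounded sets,
$$e(y)\le C\rho(y)^\theta. \tag{6}$$
Together with Lemma A.1 this gives the upper bounds in Theorem 2.1(a).

For the lower bound, observe that a run started at a $\delta$-pair changes the multipliers by only $o(1)$ during $o(1/\delta)$ steps. We therefore seek a $\delta$-pair whose error cannot be removed by a small change of the multipliers.

Fix a positive sequence $\delta_\nu\to0$ and put $\varepsilon_\nu=\delta_\nu^\theta$. We drop the index $\nu$ and note that $\varepsilon^2=O(\delta)$. All sequences below may be defined along a subsequence only.

**Definition 3.1.** A *near-solution* is a bounded sequence $(x,\lambda)$ of $O(\delta)$-pairs. It is *accurate* if $x-x^*(b[x,\lambda])=o(\varepsilon)$. Two near-solutions $(x,\lambda)$ and $(x',\lambda')$ are *companions* if $b[x,\lambda]=b[x',\lambda']$ and $\lambda-\lambda'\to0$.

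The obstacle is a set of constraints along which a small change of multipliers does move $x$ by order $\varepsilon$.

**Definition 3.2.** A set $J\subseteq\{1,\dots,m\}$ is *steep* if, along some subsequence, there are bounded $x,d\in\mathbb R^n$ and $\mu\in\mathbb R^J$ such that

(S1) $q_i(x\pm d)\le C\delta$ for all $i$, and $|q_i(x\pm d)|\le C\delta$ for $i\in J$;

(S2) $\mu\to0$, $\ d=O(\varepsilon)$, $\ A(x)\mu=O(\varepsilon)$, and $d^TA(x)\mu\ge c\varepsilon^2$.

### 3.2. Two lemmas on steep sets.

The first lemma extracts a steep set from two companions that are far apart.

**Lemma 3.1.** *Let $(x,\lambda)$ and $(x',\lambda')$ be companions with $\|x'-x\|\ge c\varepsilon$. Then there are a steep set $J$ and, along a subsequence, vectors $\tilde\lambda$ with*
$$\tilde\lambda\in\mathbb R^J,\qquad\tilde\lambda-\lambda\to0,\qquad A(x)(\tilde\lambda-\lambda)=O(\varepsilon). \tag{7}$$

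**Proof.** We join the companions by a piecewise linear path. Let $A=A(x)$ and $H=H(\lambda')$, and define
$$u(\xi)=-H^{-1}A(\xi-\lambda),\qquad\ell(\xi)=q(x)+2A^Tu(\xi).$$
By (5), $u(\lambda')=x'-x$, and this is $O(\varepsilon)$ by Lemma 2.3(i). Hence $\ell(\lambda)=q(x)$ and $\ell(\lambda')=q(x')+O(\delta)$.

Define $r_0\in\mathbb R^m$ to have entries $\ell_i(\lambda)-\delta\lambda_i$ if $\lambda_i>0$, and $\max\{\ell_i(\lambda),0\}$ otherwise. Define $r_1$ in the same way from $\lambda'$. Both are $O(\delta)$. For $s\in[0,1]$ let $r_s=(1-s)r_0+sr_1$, and consider the linear complementarity problem
$$\xi\ge0,\qquad w:=r_s+\delta\xi-\ell(\xi)\ge0,\qquad\xi^Tw=0. \tag{8}$$
Its matrix $M=\delta I+2A^TH^{-1}A$ is positive definite, so it has a unique solution $(\xi_s,w_s)$; see [4]. By construction $\xi_0=\lambda$ and $\xi_1=\lambda'$. Put $u_s=u(\xi_s)$.

For $s<s'$, the inequality $(\xi_{s'}-\xi_s)^T(w_{s'}-w_s)\le0$ reads
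$$(\xi_{s'}-\xi_s)^TM(\xi_{s'}-\xi_s)\le(s'-s)(r_0-r_1)^T(\xi_{s'}-\xi_s).$$
Thus $(r_0-r_1)^T\xi_s$ is nondecreasing in $s$. Consequently, uniformly in $s$,
$$\delta\|\xi_s-\lambda\|^2+2u_s^THu_s\le(r_0-r_1)^T(\lambda'-\lambda)=o(\delta).$$
It follows that $\xi_s-\lambda\to0$ and that
$$q(x+u_s)=\ell(\xi_s)+o(\delta)=-w_s+O(\delta). \tag{9}$$
So $(x+u_s,\xi_s)$ is an $O(\delta)$-pair. By (5),
$$b[x,\lambda]-b[x+u_s,\xi_s]=Q(\xi_s-\lambda')u_s=o(\|u_s\|).$$
Lemma 2.3(i) and the Lipschitz continuity of $x^*$ give $\|u_s\|\le C\varepsilon+o(\|u_s\|)$. Hence $u_s=O(\varepsilon)$, uniformly in $s$.

For an index set $J$, let $T_J$ be the set of $s$ for which $\xi_s$ vanishes off $J$ and $w_s$ vanishes on $J$. Under these conditions (8) is a linear system in $(s,\xi)$, so $T_J$ is a closed interval or is empty. These $2^m$ sets cover $[0,1]$. Therefore some $T_J$ contains points $s,s'$ with $\|u_{s'}-u_s\|\ge2^{-m}\|x'-x\|$. Pass to a subsequence on which $J$ is constant, and set
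$$\tilde x=x+\tfrac12(u_s+u_{s'}),\qquad d=\tfrac12(u_{s'}-u_s),\qquad\mu=\xi_s-\xi_{s'}.$$
Then $(\tilde x,d,\mu)$ satisfies (S1) by (9). It satisfies (S2) because
$$A(\tilde x)\mu=2Hd+Q(\mu)(\tilde x-x)=2Hd+o(\varepsilon).$$
Finally, $\tilde\lambda=\xi_s$ satisfies (7), since $A(\xi_s-\lambda)=-Hu_s$. □

The second lemma moves the multipliers a fixed distance in a steep direction, letting other constraints become active as needed. The hypothesis $\theta<1$ keeps the residual of order $\delta$.

**Lemma 3.2.** *Let $\theta<1$ and let $J$ be steep. Then there is a near-solution $(x^+,\lambda^+)$ with $\lambda^+\in[0,2]^m$ such that:*

(i) *$\|x^+-x^*(b[x^+,\lambda^+])\|\ge c\varepsilon$;*

(ii) *$\lambda_i^+\ge1/4$ for $i\in J$;*

(iii) *along no subsequence are there $\tilde\lambda\in\mathbb R^J$ with $\tilde\lambda-\lambda^+\to0$ and $A(x^+)(\tilde\lambda-\lambda^+)=O(\varepsilon)$.*

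**Proof.** Take $x,d,\mu$ from Definition 3.2 and put $A=A(x)$. By (1), $q(x\pm d)=q(x)\pm2A^Td+O(\delta)$. So (S1) shows that $(x,\mathbf 1_J)$ is a near-solution and that $a_i(x)^Td=O(\delta)$ for $i\in J$. Let $b=b[x,\mathbf 1_J]$.

*Step 1. Choice of a direction.* Let $V\subseteq\mathbb R^J$ be spanned by the right singular vectors of $A|_{\mathbb R^J}$ whose singular values are at least $\varepsilon\|\mu\|^{-1/2}$. Then
$$\|P_V\xi\|\le\|\mu\|^{1/2}\|A\xi\|/\varepsilon\qquad\text{for all }\xi\in\mathbb R^J. \tag{10}$$
Also $\|A(\mu-P_V\mu)\|\le\varepsilon\|\mu\|^{1/2}=o(\varepsilon)$. Hence $P_V\mu$ satisfies (S2) as well, and $\|AP_V\mu\|\asymp\varepsilon$. Put $v=P_V\mu/\|P_V\mu\|$, $p=Av$ and $\sigma=\|p\|$. Since $p^Td=v^TA^Td=O(\delta)$, we obtain
$$\sigma/\varepsilon\to\infty,\qquad p^Td\ge c\sigma\varepsilon,\qquad\sigma=O(\delta/\varepsilon). \tag{11}$$

*Step 2. A saddle point problem.* Let
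$$Z=\{\zeta\in\mathbb R^m:\ v^T\zeta=0,\ \ \zeta_i\ge0\text{ for }i\notin J,\ \ \|\zeta\|\le1/4\}.$$
For $\zeta\in Z$, the vector $\lambda_\zeta=\mathbf 1_J-v/2+\zeta$ lies in $[0,2]^m$, and its entries in $J$ are at least $1/4$. Let $r_i=q_i(x+d)$ for $i\in J$, and $r_i=\max\{q_i(x+d),0\}$ otherwise. Then $r=O(\delta)$. Define
$$\Phi(u,\zeta)=u^TH(\mathbf 1_J-v/2)u-p^Tu+\zeta^T(q(x+u)-r).$$
This function is linear in $\zeta$, and its Hessian in $u$ is $2H(\lambda_\zeta)\succeq2Q_0$. So it has a saddle point $(u,\zeta)$ on $\mathbb R^n\times Z$. Stationarity in $u$ gives
$$H(\lambda_\zeta)u+A(\lambda_\zeta-\mathbf 1_J)=0, \tag{12}$$
which by (5) means that $b[x+u,\lambda_\zeta]=b$.

Let $\pi(u')=\max_{\zeta'\in Z}\zeta'^T(q(x+u')-r)$. Then $\pi\ge0$ and $\pi(d)=0$. Since $u$ minimizes $\max_Z\Phi$, comparison with $d$ and (11) give
$$u^TQ_0u-p^Tu+\pi(u)\le C\varepsilon^2-p^Td\le-c\sigma\varepsilon .$$
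Therefore
$$p^Tu\ge c\sigma\varepsilon,\qquad\|u\|\le C\sigma,\qquad\pi(u)\le\sigma\|u\|. \tag{13}$$

*Step 3. The saddle point gives a near-solution.* Put $z=q(x+u)-r$, and let $z_J$ be its projection onto $\mathbb R^J$. From the form of $Z$,
$$16\,\pi(u)^2=\|z_J-(v^Tz)v\|^2+\sum_{i\notin J}\max\{z_i,0\}^2 .$$
By (1) and (13),
$$v^Tz=v^T(q(x)-r)+2p^Tu+u^TQ(v)u=O(\delta+\sigma\|u\|).$$
Moreover, if $i\notin J$ and $\zeta_i>0$, then $z_i\ge0$, since otherwise replacing $\zeta_i$ by $0$ would increase $\Phi$. These three facts show that $(x+u,\lambda_\zeta)$ is a $\delta'$-pair, where by (11) and (13)
$$\delta'\le C(\delta+\sigma\|u\|)\le C\delta\,(1+\|u\|/\varepsilon).$$
Apply Lemma 2.3(i) to this pair and to $(x,\mathbf 1_J)$. They have the same $b$, so
$$\|u\|/\varepsilon\le C(1+\|u\|/\varepsilon)^\theta .$$
As $\theta<1$, it follows that $u=O(\varepsilon)$ and $\delta'=O(\delta)$.

*Step 4. Conclusion.* Repeat Steps 2 and 3 with $(-d,-v)$ in place of $(d,v)$. This yields a second near-solution with the same $b$, whose displacement $u^-$ satisfies $p^Tu^-\le-c\sigma\varepsilon$. Thus $\|u-u^-\|\ge2c\varepsilon$. Along a subsequence, one of the two near-solutions satisfies (i). Call it $(x^+,\lambda^+)$. It satisfies (ii), and $|v^T(\lambda^+-\mathbf 1_J)|=1/2$.

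Suppose that $\tilde\lambda$ violates (iii), and put $\xi=\tilde\lambda-\mathbf 1_J\in\mathbb R^J$. Then $|v^T\xi|\to1/2$. On the other hand, (12) and $A(x^+)-A=O(\varepsilon)$ give $A\xi=O(\varepsilon)$. By (10), $|v^T\xi|\le\|P_V\xi\|\to0$, a contradiction. □

Applying the two lemmas to a maximal steep set gives the pair that we need.

**Theorem 3.1 (A Persistent Error).** *Let $\theta<1$. For every positive sequence $\delta_\nu\to0$ there is a near-solution with multipliers in $[0,2]^m$ that has no accurate companion along any subsequence.*

**Proof.** Suppose not. Lemma 2.3(ii) provides a near-solution with error at least $c\varepsilon$. Lemma 3.1, applied to it and to an accurate companion, shows that steep sets exist.

Let $J$ be a steep set that is maximal under inclusion, and take $(x^+,\lambda^+)$ from Lemma 3.2. It too has an accurate companion. By Lemma 3.2(i), Lemma 3.1 applies again. It yields a steep set $J'$ and vectors $\tilde\lambda\in\mathbb R^{J'}$ with $\tilde\lambda-\lambda^+\to0$ and $A(x^+)(\tilde\lambda-\lambda^+)=O(\varepsilon)$. By Lemma 3.2(ii), $J'\supseteq J$. Hence $J'=J$, which contradicts Lemma 3.2(iii). □

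### 3.3. Proving the sublinear rate.

**Proof of Theorem 2.1(a).** Only the lower bounds remain. Suppose that $k^\theta e_k\to0$ along a sequence $k=k_\nu\to\infty$. Choose $\delta=\delta_\nu$ so that $k\delta\to0$, slowly enough that $e_k=o(\delta^\theta)$.

Let $(x,\lambda)$ be any near-solution with $\lambda\in[0,2]^m$, and start DGP at $y^0=y[x,\lambda]$. Since $d(x,F)\to0$, eventually $\|y^0\|\le R$. By Lemmas 2.1(i) and A.1(ii), $\rho(y^j)\le C\delta$ for all $j$. Hence $\|y^k-y^0\|\le Ck\delta\to0$, and so $\lambda(y^k)-\lambda\to0$.

Lemma 2.1(ii), applied to $y^k$, now gives a companion $(x',\lambda(y^k))$ of $(x,\lambda)$ with
$$\|x'-x^*(b[x,\lambda])\|\le e_k+C\delta=o(\delta^\theta).$$
This contradicts Theorem 3.1. Thus $e_k\ge ck^{-\theta}$ for all large $k$.

Finally, Lemma A.1(ii) and (iii) give $k\rho(y^{2k})^2\le C\Delta(y^k)$. By (6),
$$ck^{-\theta}\le e_{2k}\le C(\Delta_k/k)^{\theta/2},$$
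so $\Delta_k\ge c/k$. □

### 3.4. Proving the uniform GREB.

**Proof of Theorem 2.1(b).** *(i) implies (iii).* The function $f^*$ is the negative of the optimal value of $(\mathrm{QCQP}_b)$, so $\nabla f^*(b)=-2x^*(b)$. Hence $\Delta$ is continuously differentiable on $\mathbb R^{mn}$, with
$$\Delta'(y)h=-2\sum_i(x_i(y)-x^*(\Sigma y))^Th_i,\qquad\Delta'(y)G(y)=\rho(y)^2 .$$
Fix a ball $B\subset\mathbb R^n$. By (6) with $\theta=1$, there is a $K$ such that $|\Delta'(y)h|\le K\rho(y)\|h\|$ for all $y$ within distance $1$ of $\bigcup_{b\in B}Y(b)$. Thus any increase of $\Delta$ caused by moving $b$ can be offset by a proportional move along $-G$.

To make this precise, let $b,b'\in B$ and $\bar y\in Y(b)$, and put $h=(b'-b,0,\dots,0)$. Assume that $(K+1)\|h\|\le1$. The function
$$\phi(s)=\min\{\Delta(\bar y+sh+w):\ w\in W,\ \|w\|\le Ks\|h\|\},\qquad s\in[0,1],$$
is continuous and nonnegative, and $\phi(0)=0$. From a point $y$ attaining $\phi(s)$, move with velocity $h-K\|h\|G(y)/\rho(y)$, or with velocity $h$ if $\rho(y)=0$. This motion stays admissible as $s$ increases, and the derivative of $\Delta$ along it at $y$ is nonpositive.

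So the upper right Dini derivative of $\phi$ is nonpositive, and $\phi(1)=0$. This means that $d(\bar y,Y(b'))\le(K+1)\|h\|$. Subdividing segments shows that $Y$ is Lipschitz on $B$, and hence so is $\Lambda=\lambda(Y)$.

*(iii) implies (ii).* This is immediate.

*(ii) implies (i).* Let $(x,\lambda)$ be a near-solution and put $b=b[x,\lambda]$. Along a subsequence it converges to a $0$-pair. By (ii) there are $\lambda'\in\Lambda(b)$ with $\lambda'-\lambda\to0$. Then $(x^*(b),\lambda')$ is an accurate companion, and Theorem 3.1 forces $\theta=1$.

*(i) and (ii) imply (iv).* For $y$ in a bounded set, write $b=\Sigma y$, $x=x^*(b)$, $\lambda=\lambda(y)$ and $\delta=\rho(y)$. By (3) and (6),
$$\|y-y[x,\lambda]\|\le C\delta,\qquad\|b-b[x,\lambda]\|\le C\delta,\qquad|q_i(x)|\le C\delta\ \text{ if }\lambda_i>0 .$$
Let $\lambda^*$ be the projection of $\lambda$ onto $\Lambda(b)$. It suffices to show that $\|\lambda-\lambda^*\|\le C\delta$.

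If this fails, then $\delta/\|\lambda-\lambda^*\|\to0$ along a sequence, and in particular $\delta\to0$. We may assume that $x\to\bar x$, that $\mu=(\lambda-\lambda^*)/\|\lambda-\lambda^*\|\to\bar\mu$, and that the support $N$ of $\lambda^*$ is constant. Then $A(\bar x)\bar\mu=0$, and $\bar\mu_i\ge0$ for $i\notin N$. Also $q_i(\bar x)=0$ whenever $i\in N$ or $\bar\mu_i>0$. Therefore
$$\mathbf 1_N+\bar\mu\in\Lambda(b[\bar x,\mathbf 1_N]).$$
By (ii) there are $\mu'\to\bar\mu$ with $\mathbf 1_N+\mu'\in\Lambda(b[x,\mathbf 1_N])$. Since $(x,\mathbf 1_N)$ is a $0$-pair, we have $A(x)\mu'=0$, $\mu_i'q_i(x)=0$ for all $i$, and $\mu'_i\ge0$ for $i\notin N$. Hence $\lambda^*+s\mu'\in\Lambda(b)$ for small $s>0$. The projection inequality gives $\mu^T\mu'\le0$, whereas $\mu^T\mu'\to1$.

*(iv) implies (v).* By Lemma A.1(i) and uniform GREB, $d(y^k,Y(b))$ decreases at each step by a factor that is independent of $y^0$, as in [1, Theorem 3.1]. Moreover $e(y)\le C\,d(y,Y(\Sigma y))$.

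*(v) implies (i).* This follows from part (a). □

## 4. The values of the exponent.

If the active gradients are linearly independent at every point of $F$, then $\Lambda$ is single-valued and continuous, so $\theta=1$. We now compute $\theta$ in degenerate situations.

Neither (5) nor Lemma 2.3 uses (2), so we may take $Q_0=I$ for this purpose. By Lemma 2.3, multiplying the $q_i$ by positive constants does not change $\theta$. Nor does appending an ellipsoid that contains $F$ in its interior.

### 4.1. One linear dependence.

Suppose that the active gradients are independent at every point of $F$ except $\bar x$. Suppose that the constraints active at $\bar x$ are $1,\dots,l$, that their gradients at $\bar x$ are dependent, and that any $l-1$ of these gradients are independent.

Near $\bar x$, the equations $q_1=\dots=q_{l-1}=0$ define a manifold $\mathcal M$. Let $\varphi$ be the restriction of $q_l$ to $\mathcal M$, and let $\nabla\varphi$ be its gradient on $\mathcal M$.

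**Lemma 4.1.** *Let $\vartheta\in[1/2,1)$. Suppose that $\|\nabla\varphi\|\le C|\varphi|^\vartheta$ on $\mathcal M$ near $\bar x$, and that $\|\nabla\varphi\|\ge c|\varphi|^\vartheta>0$ along a sequence in $\mathcal M$ tending to $\bar x$. Then $\theta=\vartheta$.*

**Proof.** Let $\sigma(x)$ be the distance from $a_l(x)$ to the span of $a_1(x),\dots,a_{l-1}(x)$. It is Lipschitz near $\bar x$, and $2\sigma=\|\nabla\varphi\|$ on $\mathcal M$.

*Proof that $\theta\ge\vartheta$.* Take the $\delta$-pairs $(x,\lambda)$ of Lemma 2.3(ii), with $\delta\to0$. Let $(x',\lambda')$ be a $0$-pair with the same $b$, and put $d=x'-x$ and $\mu=\lambda-\lambda'$. It suffices to show that $d=O(\delta^\vartheta)$ along a subsequence.

By (5), $H(\lambda)d=A(x')\mu$. Multiplying by $2d^T$ and using (1), we get
$$2\|d\|^2+d^TQ(\lambda+\lambda')d=\mu^T(q(x')-q(x)).$$
Both $x$ and $x'$ lie in $F$. If $\mu_i>0$ then $|q_i(x)|\le\delta$, and if $\mu_i<0$ then $q_i(x')=0$. Hence
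$$2\|d\|^2+\sum_i|\mu_i|\big(|q_i(x)|+|q_i(x')|\big)\le2\delta\sum_i|\mu_i|. \tag{14}$$
If $\mu=O(\|d\|)$ along a subsequence, then $d=O(\delta)$ and we are done.

Otherwise we may assume that $x$ and $x'$ have a common limit, and that $\mu/\|\mu\|$ converges to a linear dependence among the gradients active there. The limit point must be $\bar x$, and $|\mu_i|\asymp\|\mu\|$ for all $i\le l$. By (14) and (1), the numbers $q_i(x)$, $q_i(x')$ and $a_i(x')^Td$ are then $O(\delta)$ for $i\le l$.

Split $H(\lambda)d=A(x')\mu$ into its component in the span of $a_1(x'),\dots,a_{l-1}(x')$ and the orthogonal component. The first has coefficients $O(\|d\|)$, and the second has norm $|\mu_l|\sigma(x')$. Taking the inner product with $d$ gives $\|d\|\le C(\delta+\sigma(x'))$. Finally, $x'$ is within $O(\delta)$ of a point of $\mathcal M$, and $\varphi=O(\delta)$ at that point. So $\sigma(x')=O(\delta^\vartheta)$.

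*Proof that $\theta\le\vartheta$.* Let $x$ run through the given sequence. Put $\delta=|\varphi(x)|$, $\lambda=\mathbf 1_{\{1,\dots,l\}}$ and $H=H(\lambda)$. Let $\mu\in\mathbb R^{\{1,\dots,l\}}$ minimize $\|A(x)\mu\|_{H^{-1}}$ subject to $\mu_l=1$, and put $u=-H^{-1}A(x)\mu$.

Then $\mu$ is bounded and $\|u\|\asymp\sigma(x)\asymp\delta^\vartheta$. Also $a_i(x)^Tu=0$ for $i<l$, and $a_l(x)^Tu=-u^THu=O(\delta)$. So for small fixed $s>0$, both $(x,\lambda)$ and $(x+su,\lambda+s\mu)$ are $O(\delta)$-pairs. By (5), their linear terms differ by $s^2Q(\mu)u$. Lemma 2.3(i) gives
$$s\|u\|\le C\delta^\theta+Cs^2\|u\|.$$
For small $s$ this yields $\delta^\vartheta\le C\delta^\theta$. □

**Example.** In the plane let $q_1=x_1^2+x_2^2-2x_2$. For $q_2=q_1+x_1x_2$, the function $\varphi$ has a triple zero at the origin, and $e_k\asymp k^{-2/3}$. For $q_2=q_1+x_2^2$ the zero is quadruple, and $e_k\asymp k^{-3/4}$. Thus closer contact gives the faster uniform rate.

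**Theorem 4.1 (All Rational Exponents Occur).** *For every rational $\vartheta\in[1/2,1)$ there is a strictly feasible family of ellipsoids with $\theta=\vartheta$.*

**Proof.** Write $\vartheta=1-j/(2(h+j))$ with integers $h\ge0$ and $j\ge1$. Define
$$\psi(u,v)=gw^h,\qquad g=u^2+v^{2j},\qquad w=u^2+v^2 .$$
Near the origin $cw^j\le g\le w$. Hence $\|\nabla\psi\|\le C\psi g^{-1/2}$ and $\psi\le Cg^{(h+j)/j}$, which give $\|\nabla\psi\|\le C\psi^\vartheta$. On the curve $u=v^j$, $v\downarrow0$, we have $\psi\asymp v^{2(h+j)}$ and $\partial_u\psi\ge cv^{2h+j}$. So the reverse inequality holds there.

We encode $\psi$ by the usual device of one variable per monomial. Let $x$ have a coordinate $x_0$ and a coordinate $x_\kappa$ for each $\kappa\in\mathbb Z_+^2$ with $1\le|\kappa|\le2(h+j)$. Put $u=x_{(1,0)}$ and $v=x_{(0,1)}$. Let $\mathcal K$ be the set of these $\kappa$ with $|\kappa|\ge2$, and let $N=|\mathcal K|$. For $\kappa\in\mathcal K$ define
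$$p_\kappa(x)=\begin{cases}x_\kappa-u\,x_{\kappa-(1,0)}&\text{if }\kappa_1>0,\\ x_\kappa-v\,x_{\kappa-(0,1)}&\text{otherwise.}\end{cases}$$
These quadratics all vanish exactly when $x_\kappa=u^{\kappa_1}v^{\kappa_2}$ for every $\kappa$. Let $\psi_\kappa$ be the coefficients of $\psi$, put $S(x)=\|x\|^2-1$, and take the following $l=N+2$ constraint functions:
$$S,\qquad S+\eta p_\kappa\ \ (\kappa\in\mathcal K),\qquad S+\frac{\eta}{N+1}\sum_{\mathcal K}p_\kappa+\eta^2\sum_{\mathcal K}\psi_\kappa x_\kappa .$$
For small $\eta>0$ they are strictly convex. They equal $-1$ at the origin and vanish at the unit vector $\bar x$ of the coordinate $x_0$.

At $\bar x$ the first $N+1$ gradients are independent. The last is a combination of them with weights $1/(N+1)+O(\eta)$. Hence any $l-1$ of the gradients are independent. The manifold $\mathcal M$ is smoothly parametrized by $(u,v)$, and $\varphi=\eta^2\psi(u,v)$.

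Finally, append the ball $\|x-\bar x\|\le r$ with small $r>0$. Strict feasibility is preserved. Since $\psi$ vanishes only at the origin, at most $l-1$ of the earlier constraints are active at any point $x\ne\bar x$ of the ball, and their gradients are uniformly independent. Each of them satisfies $a_i(x)^T(x-\bar x)=O(r^2)$ by (1). So when $\|x-\bar x\|=r$, the normal $x-\bar x$ is not in their span. Lemma 4.1 now applies. □

### 4.2. Balls.

Let all $Q_i=I$, and let $z_i$ be the center of $E_i$. Call the family *tangential* if there are $\bar x\in F$ and $d\ne0$ such that $a_i(\bar x)^Td\le0$ for all $i$ active at $\bar x$, and
$$\bar x\in\operatorname{aff}\{z_i:i\in J\},\qquad\text{where }J=\{i:\ q_i(\bar x)=0,\ a_i(\bar x)^Td=0\}.$$
Since $a_i(\bar x)=\bar x-z_i$, the last condition says that some $\mu\in\mathbb R^J$ has $A(\bar x)\mu=0$ and $\sum_i\mu_i\ne0$.

**Theorem 4.2.** *A family of balls has $\theta=1/2$ if it is tangential, and $\theta=1$ otherwise.*

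**Proof.** Suppose that the family is tangential. Write $\mu=\lambda^1-\lambda^2$ with nonnegative $\lambda^1,\lambda^2\in\mathbb R^J$. For small $s>0$ and $j=1,2$ put
$$x^j=\bar x+\frac{sd}{1+\sum_i\lambda_i^j}.$$
Both $(x^j,\lambda^j)$ are $O(s^2)$-pairs. They have the same linear term $b[\bar x,\lambda^1]-sd$, and $\|x^1-x^2\|\asymp s$. Lemma 2.3(i) gives $s\le Cs^{2\theta}$, so $\theta=1/2$.

Suppose that the family is not tangential. We verify condition (ii) of Theorem 2.1(b), and it is enough to do so along a subsequence. Let $b_\nu\to b$ and $\bar\lambda\in\Lambda(b)$, and put $x_\nu=x^*(b_\nu)$ and $\bar x=x^*(b)$. Choose $\lambda_\nu\in\Lambda(b_\nu)$ with $\lambda_\nu\to\lambda_\infty\in\Lambda(b)$, and let $\mu=\bar\lambda-\lambda_\infty$. By (1),
$$A(x_\nu)\mu=\Big(\sum_i\mu_i\Big)(x_\nu-\bar x),\qquad\mu^Tq(x_\nu)=\Big(\sum_i\mu_i\Big)\|x_\nu-\bar x\|^2 .$$

We claim that both expressions vanish. This is clear if $x_\nu=\bar x$ along a subsequence. Otherwise let $d$ be a limit of $(x_\nu-\bar x)/\|x_\nu-\bar x\|$. Then $a_i(\bar x)^Td\le0$ for all active $i$, with equality on the support of $\lambda_\infty$. Since $A(\bar x)\bar\lambda=A(\bar x)\lambda_\infty$, equality also holds on the support of $\bar\lambda$. Thus $\mu\in\mathbb R^J$, and $\sum_i\mu_i=0$ because the family is not tangential. This proves the claim.

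For large $\nu$ we have $\lambda_\infty^Tq(x_\nu)=0$, and hence $\bar\lambda^Tq(x_\nu)=0$. So $\mu$ is supported on constraints active at $x_\nu$. For fixed $s\in(0,1)$ and large $\nu$, the vector
$$\lambda_\nu+s\mu=(\lambda_\nu-s\lambda_\infty)+s\bar\lambda$$
is nonnegative, and therefore lies in $\Lambda(b_\nu)$. Let $\nu\to\infty$ and then $s\uparrow1$. □

**Example (The Redundant Constraint).** Let $n\ge2$, and consider projection onto a single ball with center $z\ne0$ and radius $r$. The ellipsoid appended in [1, Lemma 2.1] is the ball of radius $\|z\|+r$ about the origin. The two balls are internally tangent, so $\theta=1/2$. Any larger radius gives $\theta=1$. In general, increasing the constant $c_{m+1}$ of [1] by any positive amount ensures that the redundant constraint has no effect on $\theta$.

In this example the slow rate does not require a specially chosen starting point. The feasible point of least norm in the variables of [1] is $y_i^0=\beta_ib_i+\alpha_i^2w$, where $w$ is determined by $b$. Take $w=-Mz+sd$, with $M$ large and fixed and with a unit vector $d\perp z$.

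For $s=0$, the point $y^0$ is optimal and both of its multipliers are positive. Since $\Delta\ge0$ has a Lipschitz gradient, $\Delta(y^0)=O(s^2)$. Lemma A.1(iii) then gives $\|y^k-y^0\|\le Cs\sqrt k$. So for $s=c/\sqrt k$ with small $c$, the multiplier $\lambda_2(y^k)$ stays bounded away from zero.

For $s\neq0$ the optimal multiplier has $\lambda_2^*=0$, and the angle between $a_1(x^*)$ and $a_2(x^*)$ is of order $s$. Summing (3), we obtain
$$e(y^k)\ge c\,\|A(x^*)(\lambda(y^k)-\lambda^*)\|\ge c/\sqrt k .$$

## Appendix.

The following facts are standard. Short proofs are included where the uniformity of the constants matters.

**Lemma A.1.** *Let $y^0$ range over a bounded set and put $b=\Sigma y^0$. The iterates (4) stay in a bounded set, and:*

(i) *$d(y^{k+1},Y(b))^2\le d(y^k,Y(b))^2-t(2/L-t)\rho(y^k)^2$;*

(ii) *$\rho(y^k)$ is nonincreasing;*

(iii) *$\sum_{j\ge k}\rho(y^j)^2\le C\Delta(y^k)$;*

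(iv) *$\Delta(y^k)\le C/k$ and $\rho(y^k)\le C/k$ for $k\ge1$.*

**Proof.** On the affine space $\{\Sigma y=b\}$, the map $G$ is the gradient of a convex function and is $L$-Lipschitz. Hence it is $1/L$-cocoercive, and for $y,y'$ in this space
$$\|(y-tG(y))-(y'-tG(y'))\|^2\le\|y-y'\|^2-t(2/L-t)\|G(y)-G(y')\|^2 .$$
Taking $y'\in Y(b)$ gives (i). It also gives boundedness, because the sets $Y(b)$ are uniformly bounded by Lemma 2.1. Taking consecutive iterates gives (ii).

The descent lemma gives $\Delta(y^{k+1})\le\Delta(y^k)-t(1-Lt/2)\rho(y^k)^2$, and hence (iii). By convexity $\Delta(y^k)\le C\rho(y^k)$. So $\Delta(y^{k+1})\le\Delta(y^k)-c\Delta(y^k)^2$, which yields $\Delta(y^k)\le C/k$. Then (ii) and (iii) give $k\rho(y^{2k})^2\le C/k$, and (iv) follows. □

The next lemma is a form of the comparison of scaled residuals in Tseng and Yun [16].

**Lemma A.2.** *For $x\in F$, $v\in\mathbb R^n$ and $H\succ0$, let $d_H(v)$ minimize $\frac12d^THd-v^Td$ subject to $x+d\in F$. Then for every $H'\succ0$,*
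$$\|d_{H'}(v)\|\le\frac{\|H+H'\|}{\lambda_{\min}(H')}\,\|d_H(v)\|.$$

**Proof.** Write $d$ and $d'$ for the two minimizers. Adding $(Hd-v)^T(d'-d)\ge0$ and $(H'd'-v)^T(d-d')\ge0$ gives $d'^TH'd'\le d^T(H+H')d'$. □

**Theorem A.1 (Tarski–Seidenberg and Puiseux; see [3]).** *A function defined by a first-order formula in polynomial inequalities over $\mathbb R$ is semialgebraic. If $\omega:(0,\delta_0)\to(0,\infty)$ is semialgebraic, then $\omega(\delta)/\delta^\theta$ has a finite positive limit as $\delta\downarrow0$, for some rational $\theta$.*
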